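# Learnability by Measurable Policies in Partial Monitoring Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the undecidability of learning survives the requirement that the learner be measurable. There is an explicit Borel partial monitoring game with three actions in which the minimax regret of universally measurable policies against adaptive adversaries is $\Theta(\sqrt n)$ under the continuum hypothesis and $\Theta(n)$ under the filter dichotomy. The upper bound combines an information-theoretic analysis of the Bayesian regret with a measurable minimax theorem, which we prove from the continuum hypothesis for all Borel games with finitely many actions. The lower bound uses the Kalton–Roberts theorem to extract a finitely additive measure from any policy with small regret. Finally, we show that forcing cannot change learnability when there are two actions, when policies must be Borel, or when policies are unrestricted.

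## 1 Introduction

Ben-David et al. (2019) found a problem whose learnability can be neither proved nor refuted in ZFC. Their learners are arbitrary functions, and the example collapses once they must be measurable (Hart, 2019). This leaves open whether set-theoretic undecidability is only a symptom of omitting the usual measurability assumptions. We use partial monitoring to show that it is not.

A *Borel game* with $k$ actions consists of standard Borel spaces $\mathcal X$ and $\Sigma$, a Borel loss $\mathcal L:[k]\times\mathcal X\to[0,1]$ and a Borel signal function $\Phi:[k]\times\mathcal X\to\Sigma$. An adversary for horizon $n$ is a map $\xi:\bigcup_{t<n}[k]^t\to\mathcal X$. The outcome in round $t$ is $X_t=\xi(A_1,\dots,A_{t-1})$, and $\xi$ is *oblivious* if this depends only on $t$. The learner draws $A_t$ from a distribution that its policy $\pi$ assigns to the earlier actions and signals, and then sees $\Phi(A_t,X_t)$. The regret against action $b$ is

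$$
\mathfrak R_n(\pi,\xi,b)=\mathbb E\left[\sum_{t=1}^n\mathcal L(A_t,X_t)-\mathcal L(b,X_t)\right].
$$

This is a finite sum over action sequences, so it makes sense for every policy. Taking the infimum of $\sup_{\xi,b}\mathfrak R_n(\pi,\xi,b)$ over all policies, universally measurable policies and Borel policies gives three minimax regrets,

$$
\mathfrak R_n^{\rm all}\le\mathfrak R_n^{\rm meas}\le\mathfrak R_n^{\rm Borel}.
$$

A game is *learnable* by one of these classes if the corresponding quantity is $o(n)$. Universal measurability ensures that expectations exist whatever the law of the data. It is a standard requirement in stochastic control and in learning theory (Bertsekas and Shreve, 1978; Bousquet et al., 2021).

| Game | Axioms | $\mathfrak R_n^{\rm all}$ | $\mathfrak{BR}_n^*$ | $\mathfrak R_n^{\rm meas}$ | $\mathfrak R_n^{\rm Borel}$ |
|---|---|---|---|---|---|
| Partition | ZFC + continuum hypothesis | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $n$ |
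| Partition | ZFC + filter dichotomy | $\sqrt n$ | $\sqrt n$ | $n$ | $n$ |
| Rotation | ZFC | $\sqrt n$ | $n$ | $n$ | $n$ |

*Table 1: Order of the regret in two games with three actions.*

**Bayesian viewpoint.** The adversaries form a finite power of $\mathcal X$. A prior is a Borel probability measure $\nu$ on pairs $(\xi,b)$, and the worst-case Bayesian regret is

$$
\mathfrak{BR}_n^*=\sup_\nu\ \inf_{\pi\text{ Borel}}\int\mathfrak R_n(\pi,\xi,b)\,d\nu .
$$

Lattimore and Szepesvári (2019) showed that, with finitely many actions, a Bayesian bound for all finitely supported priors yields one policy with the same worst-case bound, whatever the outcomes and signals. Their policy comes from Tychonoff's theorem and need not be measurable. We follow their route from priors to policies and find that its measurable version depends on the axioms.

**Contributions.** We first prove that the continuum hypothesis implies $\mathfrak R_n^{\rm meas}=\mathfrak{BR}_n^*$ for every Borel game. We then give a game with $\mathfrak{BR}_n^*\le\sqrt{12n}$ for which the filter dichotomy implies $\mathfrak R_n^{\rm meas}\ge n/1100$. Its learnability by measurable policies is therefore independent of ZFC, and so is the measurable minimax theorem. We also prove that three actions are necessary and establish the other entries of Table 1. The lower bound under the filter dichotomy uses adaptive adversaries, and we do not know whether oblivious ones suffice.

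## 2 Related work

In the example of Ben-David et al. (2019), the learner sees $m$ samples from a finitely supported distribution on $[0,1]$ and must output a finite set of large mass. Hart (2019) ruled out Borel versions of the underlying compression schemes. Universally measurable learners fail too. By Fubini's theorem, $m$ independent uniform points almost surely produce an output missing a further such point, so the learner fails on the empirical distribution of a large uniform sample. Hanneke and Yang (2023) transferred the undecidability of such problems to bandits with infinitely many arms.

Other independence results involve non-separable spaces (Hanneke et al., 2021), or encode an arithmetical statement, which forcing cannot change (Caro, 2023). We know of no earlier Borel problem in which forcing changes whether a measurable learner can achieve sublinear regret.

The closest mathematical work concerns *medial limits*, which are universally measurable, finitely additive probabilities on $\mathbb N$ that vanish on finite sets. Mokobodzki constructed them from the continuum hypothesis (Meyer, 1973), and Larson (2009) showed that the filter dichotomy excludes them. Blackwell (1980) proved a related impossibility result for Borel functions that identify limits in probability. A medial limit supplies an unbiased loss estimator in our game, and the game was designed with this in mind. Larson's theorem alone gives no regret bound, since a policy may use biased estimates, combine signals from many rounds, or estimate nothing. Handling all policies is the main new step.

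The information-theoretic analysis of Bayesian regret originates with Russo and Van Roy (2016) and was combined with minimax duality by Bubeck et al. (2015). We use the general potentials and the Mario sampling idea of Lattimore and Szepesvári (2019). Later work characterises adversarial regret by the information ratio or the decision-estimation coefficient (Lattimore, 2022; Foster et al., 2022). Minimax theorems for regret are also available under compactness and continuity assumptions (Bongole et al., 2024). Ours assumes only that the game is Borel and has finitely many actions.

## 3 Notation and conventions

From now on *measurable* means universally measurable, that is, measurable for the completion of every Borel probability measure. This property is preserved by precomposition with Borel maps. The power set of $\mathbb N$ is identified with the Cantor space $2^{\mathbb N}$. The Jordan decomposition of a signed measure is $M=M^+-M^-$. Standard facts about analytic sets and Baire category can be found in Kechris (1995).

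An *extension* of a finite Borel measure $\lambda$ is a positive linear functional on all bounded real functions that agrees with $\int\cdot\,d\lambda$ on bounded Borel functions. By positivity it also agrees with this integral on bounded measurable functions.

**Axioms.** The continuum hypothesis (CH) says that $2^{\aleph_0}=\aleph_1$. The filter dichotomy (FD) says that for every proper filter $\mathcal F$ on $\mathbb N$ containing the cofinite sets, there is a finite-to-one $\varphi:\mathbb N\to\mathbb N$ such that $\{T:\varphi^{-1}(T)\in\mathcal F\}$ is the cofinite filter or an ultrafilter. If ZFC is consistent, then so are ZFC + CH (Gödel, 1940) and ZFC + FD (Blass and Laflamme, 1989). Statements that mention neither axiom are theorems of ZFC.

**Cited results.** We use the following three theorems.

1. (Fan, 1953.) Let $K$ be a compact convex subset of a Hausdorff topological vector space and $Q$ a convex set. If $\Psi:K\times Q\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_K\sup_Q\Psi=\sup_Q\min_K\Psi$.
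2. (Kalton and Roberts, 1983.) Let $\gamma$ be a real function on a Boolean algebra with $\gamma(\emptyset)=0$ and $|\gamma(S\cup T)-\gamma(S)-\gamma(T)|\le\epsilon$ for disjoint $S,T$. Then there is a finitely additive real function $m$ with $|\gamma-m|\le45\epsilon$ everywhere.
3. (Sierpiński, 1938.) A non-principal ultrafilter on $\mathbb N$ and its complement both have outer measure one under the fair coin measure on $2^{\mathbb N}$.

## 4 Minimax theorem

**Theorem 1.** *Every Borel game satisfies $\mathfrak{BR}_n^*\le\mathfrak R_n^{\rm meas}$. Under CH, equality holds and some measurable policy attains this value. The same is true when both quantities are defined using only oblivious adversaries.*

The proof is in Appendix A. A policy is described by the probabilities it assigns to sequences of its own actions, which makes the regret linear. We choose these probabilities in stages, preserving the property that for every prior the unfinished policy has a completion with Bayesian regret at most $\mathfrak{BR}_n^*$. Each stage defines the policy almost everywhere for one more measure on histories. Under CH all measures can be treated in $\omega_1$ stages, and every stage has only countably many predecessors. This plan follows Mokobodzki's construction of medial limits.

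The priors in Theorem 1 cannot be restricted to those of finite support, even for smooth games on compact spaces (Appendix D).

## 5 The regret information tradeoff

All of our upper bounds reduce to the following finite games. Throughout, let $\Delta(x)=\mathcal L(1,x)-\mathcal L(2,x)$.

**Lemma 2.** *Let $\mathcal X$ be finite, let the losses be real-valued and let $k\in\{2,3\}$. If $k=3$, suppose the loss of action $3$ is the average of the other two. Suppose that $\Delta(x)=\sum_af_a(\Phi(a,x))$ for functions with $|f_a|\le v$. Then some policy satisfies $\mathfrak R_n(\pi,\xi,b)\le2v\sqrt{kn}$ for all $\xi$ and $b$.*

**Proof.** The regret against action $3$ is the average of the regrets against $1$ and $2$. There are finitely many adversaries and, after discarding unused signals, finitely many deterministic policies. By the finite minimax theorem and the equivalence of mixed and behavioural strategies (Kuhn, 1953), it suffices to bound the Bayesian regret for a random pair $(\xi,A^*)$ with $A^*\in\{1,2\}$.

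Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$. Put $p_t=\mathbb P_t(A^*=1)$ and $s_t=p_t(1-p_t)$. Let $G_t\in\{1,2\}$ minimise $\mathbb E_t[\mathcal L(\cdot,X_t)]$. We use a simplified form of Mario sampling, which plays each $a\ne G_t$ with probability $P_{ta}=s_t/2$ and plays $G_t$ otherwise. Every action then has probability at least $s_t/2$.

The expected loss exceeds that of $G_t$ by at most $s_t|\mathbb E_t[\Delta(X_t)]|$. Since $s_t\le\min(p_t,1-p_t)$, it is no larger than the expected loss of sampling from the posterior of $A^*$. The conditional expected regret $r_t$ in round $t$ is therefore nonpositive when $s_t=0$. When $s_t>0$, let $Q_{ab}$ be the law of $\Phi(a,X_t)$ under $\mathbb P_t(\cdot\mid A^*=b)$, and let $h_a^2=\sum_\sigma(\sqrt{Q_{a1}(\sigma)}-\sqrt{Q_{a2}(\sigma)})^2$. Since $\|Q_{a1}-Q_{a2}\|_1\le2h_a$,

$$
r_t\le s_t\big(\mathbb E_t[\Delta(X_t)\mid A^*=2]-\mathbb E_t[\Delta(X_t)\mid A^*=1]\big)\le2vs_t\sum_ah_a .
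$$

We measure information with the convex potential $p\mapsto-\sqrt{p(1-p)}$. The action $A_t$ is independent of $(\xi,A^*)$ under $\mathbb P_t$, so Bayes' law gives

$$
D_t:=\sqrt{s_t}-\mathbb E_t[\sqrt{s_{t+1}}]=\frac{\sqrt{s_t}}2\sum_aP_{ta}h_a^2\ge\frac{s_t^{3/2}}4\sum_ah_a^2 .
$$

By Cauchy–Schwarz and $s_t\le1/4$, we have $r_t\le4vs_t^{1/4}\sqrt{kD_t}\le v\sqrt{8kD_t}$. This also holds when $s_t=0$, where $D_t=0$. The sum of the $\mathbb E[D_t]$ telescopes to at most $1/2$, and another application of Cauchy–Schwarz completes the proof. ∎

In each three-action game below, $\Delta$ takes values in $\{-1,1\}$ and

$$
\mathcal L(1,x)=\frac{1+\Delta(x)}2,\qquad\mathcal L(2,x)=\frac{1-\Delta(x)}2,\qquad\mathcal L(3,x)=\frac12 . \tag{1}
$$

Choosing the signs $\Delta(X_t)$ independently and uniformly shows that $\mathfrak R_n^{\rm all}\ge\frac12\mathbb E|\sum_t\Delta(X_t)|=\Omega(\sqrt n)$ in all of them.

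The simplest is the *bit game*. Its outcomes are the vectors $u\in\{0,1\}^3$ with one or two ones, the signal is $\Phi(a,u)=u_a$, and $\Delta(u)=\sum_a(2u_a-1)$. Lemma 2 applies with $v=1$.

**Corollary 3.** *The bit game has a policy with regret at most $\sqrt{12n}$ against every adversary.*

## 6 The partition game

An outcome of the *partition game* is a triple $x=(S_1,S_2,S_3)$ of subsets of $\mathbb N$ of one of two kinds.

- All but finitely many integers lie in exactly one of the sets. Then $\Delta(x)=-1$.
- All but finitely many integers lie in exactly two of the sets. Then $\Delta(x)=1$.

The signal is $\Phi(a,x)=S_a$ and the losses are given by (1). Both kinds form $F_\sigma$ subsets of $(2^{\mathbb N})^3$, so this is a Borel game.

A learner who knew a large enough integer could test whether it belongs to each signal and play the bit game. Testing whether the signal belongs to a fixed non-principal ultrafilter also reduces the game to the bit game, so $\mathfrak R_n^{\rm all}\le\sqrt{12n}$. The difficulty is to achieve this measurably.

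**Summary of new results.** Our main result determines the measurable minimax regret under each axiom.

**Theorem 4.** *In the partition game, $\mathfrak{BR}_n^*\le\sqrt{12n}$. Furthermore, for all $n$:*

*(a) under CH, $\mathfrak R_n^{\rm meas}\le\sqrt{12n}$;*

*(b) under FD, $\mathfrak R_n^{\rm meas}\ge n/1100$.*

*Hence, if ZFC is consistent, it neither proves nor refutes that this game is learnable by measurable policies.*

The policy in part (a) cannot be Borel. The next theorem, proved in Appendix B, shows that no Borel policy improves on always playing action $3$.

**Theorem 5.** *In the partition game, every Borel policy has worst-case regret at least $n/2$, even against oblivious adversaries.*

With two actions the three notions of learnability coincide, as we prove in Appendix C.

**Theorem 6.** *If a Borel game has two actions and $\mathfrak R_n^{\rm all}=o(n)$, then $\mathfrak R_n^{\rm Borel}=o(n)$.*

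**Remark 7.** For rational $q$, the statement $\mathfrak R_n^{\rm Borel}<q$ is $\Sigma^1_2$ in a code for the game. By Tychonoff's theorem, $\mathfrak R_n^{\rm all}\le q$ holds exactly when regret $q$ is achievable against each finite set of adversaries, which is a $\Pi^1_1$ statement. Shoenfield's absoluteness theorem (Jech, 2003, Chapter 25) implies that forcing changes neither quantity. By Theorem 6, it cannot change measurable learnability with two actions either. Thus three actions are necessary, and among our three classes of policies the phenomenon occurs only for the measurable ones.

## 7 Proof of Theorem 4

Let $\pi_i$ be the Borel policy that replaces each signal $S$ by $\mathbf 1\{i\in S\}$ and runs the policy of Corollary 3. An adversary $\xi$ has finitely many outcomes in its range, so $\mathfrak R_n(\pi_i,\xi,b)\le\sqrt{12n}$ for all large $i$. The regret is bounded by $n$, so Fatou's lemma gives

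$$
\limsup_{i\to\infty}\int\mathfrak R_n(\pi_i,\xi,b)\,d\nu\le\sqrt{12n}
$$

for every prior $\nu$. This bounds $\mathfrak{BR}_n^*$, and part (a) follows from Theorem 1.

For part (b) we need one consequence of FD. The argument is that of Larson (2009), applied to a signed measure.

**Lemma 8.** *Assume FD. Let $m:2^{\mathbb N}\to\mathbb R$ be bounded, finitely additive and zero on finite sets, with $m(\mathbb N)\ne0$. Then some Borel probability measure $\kappa$ on $2^{\mathbb N}$ has extensions $J^1,J^2$ with $J^1[m]=0$ and $J^2[m]=m(\mathbb N)$.*

**Proof.** The total variation $|m|$ is a finite, nonzero, finitely additive measure vanishing on finite sets. Apply FD to the filter $\{S:|m|(\mathbb N\setminus S)=0\}$, obtaining a map $\varphi$ and an image filter $\mathcal V$.

If $\mathcal V$ were the cofinite filter, then $|m|(\varphi^{-1}(T))>0$ for every infinite $T$. There is an uncountable family of infinite sets with pairwise finite intersections. Their preimages also have pairwise finite intersections, so only countably many can have positive mass. Hence $\mathcal V$ is an ultrafilter. It is non-principal because $\varphi$ is finite-to-one, and

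$$
m(\varphi^{-1}(T))=m(\mathbb N)\mathbf 1\{T\in\mathcal V\}.
$$

Let $\kappa$ be the law of $\varphi^{-1}(T)$ when $T$ is drawn from the fair coin measure. By Sierpiński's theorem, both $Y_1=\{m=0\}$ and $Y_2=\{m=m(\mathbb N)\}$ have outer $\kappa$-measure one. Thus $\int F\,d\kappa\le\sup_{Y_b}F$ for bounded Borel $F$. The Hahn–Banach theorem extends the integral to a linear functional with $J^b[F]\le\sup_{Y_b}F$ for all bounded $F$. Applying this to $-F$ gives $J^b[F]\ge\inf_{Y_b}F$, so $J^b$ is positive and takes the required value at $m$. ∎

Write $R_n^b(\pi)=\sup_\xi\mathfrak R_n(\pi,\xi,b)$, and let $\pi^{a,S}$ be the continuation of $\pi$ after playing $a$ and observing $S$ in the first round. If that round adds little to the regret, then the regret of the continuation turns out to be nearly additive in $S$. This is not yet a contradiction, because a supremum over adversaries need not be measurable. We therefore prove a lower bound for a larger class of objects, which is closed under averaging over $S$ by the functionals of Lemma 8.

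A *split mixture* of horizon $n$ consists of:

- a finite Borel measure $\lambda$ on a standard Borel space $\Omega$;
- two extensions $I^1,I^2$ of $\lambda$;
- policies $(\pi_\omega)_{\omega\in\Omega}$ of horizon $n$ that are jointly measurable in $\omega$ and the history.

Its *cost* is $I^1[R_n^1(\pi_\omega)]+I^2[R_n^2(\pi_\omega)]$. Taking $\Omega$ to be a single point in the next lemma shows that $R_n^1(\pi)+R_n^2(\pi)\ge n/550$ for every measurable $\pi$, which proves part (b).

**Lemma 9.** *Assume FD. In the partition game, every split mixture of horizon $n$ has cost at least $\lambda(\Omega)\,n/550$.*

**Proof.** We use induction on $n$. The claim is trivial if $n=0$ or $\lambda(\Omega)=0$, so let $n\ge1$ and normalise $\lambda(\Omega)=1$. Let $P_a(\omega)$ be the probability that $\pi_\omega$ starts with action $a$, and define

$$
p_a=\int P_a\,d\lambda,\qquad r^b=I^b[R_n^b(\pi_\omega)],\qquad g_a^b(S)=I^b\big[P_a(\omega)R_{n-1}^b(\pi_\omega^{a,S})\big].
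$$

The functions $g_a^b$ are bounded. Put $\theta=(n-1)/550$ and $\delta=r^1+r^2-\theta$. Suppose for a contradiction that $\delta<1/550$.

*Step 1: The induction hypothesis.* Let $J^1,J^2$ be extensions of a Borel probability measure $\kappa$ on $2^{\mathbb N}$. For a fixed action $a$, consider the positive functionals

$$
F\mapsto J^b\big[S\mapsto I^b[P_a(\cdot)F(\cdot,S)]\big]
$$

on bounded functions on $\Omega\times2^{\mathbb N}$. If $F$ is Borel, then measurability of $P_a$ shows that the inner term is $\int P_a(\omega)F(\omega,S)\,d\lambda(\omega)$, which is Borel in $S$. Both functionals therefore extend $(P_a\lambda)\otimes\kappa$. Together with the policies $\pi_\omega^{a,S}$ they form a split mixture of horizon $n-1$ and mass $p_a$. Hence

$$
J^1[g_a^1]+J^2[g_a^2]\ge p_a\theta . \tag{2}
$$

Taking both $J^b$ to be evaluation at $S$ gives

$$
e_a(S):=g_a^1(S)+g_a^2(S)-p_a\theta\ge0 . \tag{3}
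$$

*Step 2: The first round.* The adversary may start with any outcome $x=(S_1,S_2,S_3)$ and choose a separate continuation after each action. Therefore

$$
R_n^b(\pi_\omega)\ge\sum_aP_a(\omega)\Big(\mathcal L(a,x)-\mathcal L(b,x)+R_{n-1}^b(\pi_\omega^{a,S_a})\Big).
$$

Apply $I^b$, recall that $I^1[P_a]=I^2[P_a]=p_a$, and put $\alpha=p_2+p_3/2$. By (1),

$$
\sum_ag_a^1(S_a)\le r^1+\alpha\Delta(x),\qquad\sum_ag_a^2(S_a)\le r^2-(1-\alpha)\Delta(x). \tag{4}
$$

Adding these gives $0\le\sum_ae_a(S_a)\le\delta+(2\alpha-1)\Delta(x)$. Both signs of $\Delta$ occur, and every set is the first component of some outcome. Hence

$$
|2\alpha-1|\le\delta\qquad\text{and}\qquad e_1(S)\le2\delta\quad\text{for all }S. \tag{5}
$$

By (3) and the second inequality in (4), we also have $\sum_ag_a^1(S_a)\ge r^1-\delta+(1-\alpha)\Delta(x)$. Combining this with the first inequality in (4) and with (5) shows that every outcome satisfies

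$$
\sum_ag_a^1(S_a)-\frac{\Delta(x)}2\in\left[r^1-\frac{3\delta}2,\ r^1+\frac\delta2\right]. \tag{6}
$$

*Step 3: Approximate additivity.* Let $\gamma_a(S)=g_a^1(S)-g_a^1(\emptyset)$. Suppose that $S\cap T$ is finite and $U$ differs from $S\cup T$ by a finite set. Both $(S,T,\mathbb N\setminus U)$ and $(U,\emptyset,\mathbb N\setminus U)$ are outcomes with $\Delta=-1$, so (6) gives

$$
|\gamma_1(S)+\gamma_2(T)-\gamma_1(U)|\le2\delta .
$$

The case $T=\emptyset$ shows that finite modifications change $\gamma_1$ by at most $2\delta$. The case $S=\emptyset$, $U=T$ shows that $|\gamma_2-\gamma_1|\le2\delta$. Thus $|\gamma_1(S)+\gamma_1(T)-\gamma_1(U)|\le4\delta$ in general.

Choose a representative of each class in the Boolean algebra of subsets of $\mathbb N$ modulo finite sets, with $\emptyset$ representing its own class. Apply the Kalton–Roberts theorem to the values of $\gamma_1$ at the representatives. This yields a finitely additive $m:2^{\mathbb N}\to\mathbb R$ that vanishes on finite sets and satisfies

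$$
|\gamma_1(S)-m(S)|\le45\cdot4\delta+2\delta=182\delta\quad\text{for all }S. \tag{7}
$$

In particular, $m$ is bounded. Comparing $(\mathbb N,\mathbb N,\emptyset)$ with $(\emptyset,\mathbb N,\emptyset)$ in (6) gives $\gamma_1(\mathbb N)\ge1-2\delta$. Hence $m(\mathbb N)\ge1-184\delta>0$.

*Step 4: The contradiction.* Take $J^1,J^2$ from Lemma 8. By (7),

$$
J^2[g_1^1]-J^1[g_1^1]=J^2[\gamma_1]-J^1[\gamma_1]\ge m(\mathbb N)-364\delta\ge1-548\delta .
$$

On the other hand, (5) says that $g_1^2\le p_1\theta+2\delta-g_1^1$. Substituting this into (2) with $a=1$ gives $J^2[g_1^1]-J^1[g_1^1]\le2\delta$. Thus $\delta\ge1/550$, a contradiction. ∎

## 8 Discussion and future directions

The Bayesian analysis of the partition game is elementary, since for each prior it is enough to read one bit of every signal. All of the set theory enters when a single measurable policy must serve all priors.

**Complexity measures.** Each finite set of outcomes in the partition game or the rotation game defines a game no harder than the bit game. Uniform bounds on finite subgames, such as those given by the information ratio over finitely supported priors, therefore cannot certify measurable learnability. Uniform Bayesian bounds over all Borel priors certify it under CH and fail to do so under FD.

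**Oblivious adversaries.** Step 2 of Lemma 9 lets the continuation depend on the first action. Whether Theorem 4(b) holds for oblivious adversaries remains open. The proof of Theorem 5 shows that a policy with sublinear regret against them must lack the Baire property.

**The exact axiom.** Is measurable learnability of the partition game equivalent to the existence of a medial limit? One may also ask whether it is consistent that every Borel game learnable by measurable policies is learnable by Borel policies. That would be the opposite extreme to Theorem 1.

## Appendix A. Proof of Theorem 1

We first treat general systems of linear inequalities. Let $Z$ and $H$ be standard Borel spaces. Let $(M_z)_{z\in Z}$ be a Borel family of signed measures on $H$ with uniformly bounded total variation, and let $\beta:Z\to\mathbb R$ be bounded and Borel. We seek $r:H\to[0,1]$ with $\int r\,dM_z\le\beta(z)$ for all $z$.

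For a finite measure $\nu$ on $Z$, put $M_\nu=\int M_z\,d\nu$ and $\beta_\nu=\int\beta\,d\nu$. A Borel set $D\subseteq H$ and a Borel function $f:D\to[0,1]$ form an *admissible pair* if

$$
\int_Df\,dM_\nu-M_\nu^-(H\setminus D)\le\beta_\nu\qquad\text{for all finite }\nu. \tag{8}
$$

The left side is the smallest value of $\int r\,dM_\nu$ over Borel functions $r:H\to[0,1]$ that agree with $f$ on $D$.

The following lemma is close to Mokobodzki's separation theorems for analytic sets of measures, and we claim no novelty for its method. Similar uses of capacitability appear in Kellerer (1984) and Ambrosio et al. (2015).

**Lemma 10.** *For every Borel probability measure $\mu$ on $H$, every admissible pair $(D_0,f_0)$ extends to an admissible pair $(D,f)$ with $\mu(D)=1$.*

**Proof.** Replace $M_z$ by its restriction to $H\setminus D_0$ and $\beta(z)$ by $\beta(z)-\int_{D_0}f_0\,dM_z$. The empty pair is admissible for the new system. Any admissible pair for the new system, overwritten by $f_0$ on $D_0$, is admissible for the old one. We may therefore assume $D_0=\emptyset$. By the Borel isomorphism theorem, we may also assume that $H$ is a compact metric space.

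*Step 1: Choosing $f$.* Let $M_\nu=M_\nu^{\rm ac}+M_\nu^{\rm s}$ be the Lebesgue decomposition with respect to $\mu$. For $f$ in the weak\*-compact set $\{f\in L^\infty(\mu):0\le f\le1\}$, define

$$
\Psi(f,\nu)=\int f\,dM_\nu^{\rm ac}-(M_\nu^{\rm s})^-(H)-\beta_\nu .
$$

This is affine and continuous in $f$ and concave in $\nu$. Moreover, $\min_f\Psi(f,\nu)=-M_\nu^-(H)-\beta_\nu\le0$. Fan's theorem gives an $f$ with $\Psi(f,\nu)\le0$ for all probability measures $\nu$, and by homogeneity for all finite $\nu$. Fix a Borel version $f:H\to[0,1]$ and put

$$
e_\nu=\int f\,dM_\nu-\beta_\nu,\qquad\rho_\nu=fM_\nu^++(1-f)M_\nu^- .
$$

For Borel $N$ we have $\rho_\nu(N)=\int_Nf\,dM_\nu+M_\nu^-(N)$. If $N_\nu$ is a $\mu$-null Borel set carrying $M_\nu^{\rm s}$, then $\Psi(f,\nu)\le0$ reads

$$
e_\nu\le\rho_\nu(N_\nu). \tag{9}
$$

It suffices to find one $\mu$-null Borel set $N$ with $e_\nu\le\rho_\nu(N)$ for all $\nu$, since this is (8) with $D=H\setminus N$.

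*Step 2: A capacity.* For $j\in\mathbb N$, let $\mathcal M_j=\{\rho_\nu:\nu(Z)\le j,\ e_\nu\ge1\}$. The map $\nu\mapsto\rho_\nu$ is Borel, because $M^+(E)$ is the supremum of $M(E\cap C)$ over $C$ in a countable generating algebra. Thus $\mathcal M_j$ is an analytic subset of the compact metrisable space of measures on $H$ with mass at most $j\sup_z|M_z|(H)$.

For a subset $\mathcal E$ of this space, let $\operatorname{cap}(\mathcal E)$ be the infimum of all $\epsilon\ge0$ for which some Borel $g:H\to[0,1]$ satisfies

$$
\int g\,d\mu\le\epsilon\qquad\text{and}\qquad\int g\,d\rho\ge1-\epsilon\quad\text{for all }\rho\in\mathcal E .
$$

We call such a $g$ an $\epsilon$-witness. Clearly $\operatorname{cap}$ is monotone and at most one. We check the other two properties of a capacity.

Suppose that $\mathcal E_i\uparrow\mathcal E$ and $\operatorname{cap}(\mathcal E_i)\to\epsilon$. Let $g_i$ be an $(\epsilon+1/i)$-witness for $\mathcal E_i$. By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are finite convex combinations $\tilde g_i$ of $\{g_l:l\ge i\}$ that converge $\mu$-almost everywhere. Dominated convergence for $\mu$ and Fatou's lemma for each $\rho$ show that $\limsup_i\tilde g_i$ is an $\epsilon$-witness for $\mathcal E$. Hence $\operatorname{cap}$ is continuous along increasing unions. Taking a constant sequence shows that the infimum in its definition is attained.

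Next let $g$ be an $\epsilon$-witness for $\mathcal E$ and let $\eta>0$. The Vitali–Carathéodory theorem gives a lower semicontinuous $g'$ with $g\le g'\le1$ and $\int g'\,d\mu\le\epsilon+\eta$. The set $\{\rho:\int g'\,d\rho>1-\epsilon-\eta\}$ is an open neighbourhood of $\mathcal E$ with capacity at most $\epsilon+\eta$. Thus $\operatorname{cap}$ is outer regular.

Choquet's theorem (Kechris, 1995, Section 30) now says that $\operatorname{cap}(\mathcal M_j)$ is the supremum of the capacities of its compact subsets.

*Step 3: Compact subsets have capacity zero.* Let $\mathcal K\subseteq\mathcal M_j$ be nonempty and compact. Let $\tau$ be a probability measure on $\mathcal K$, with barycentre $\bar\rho=\int\rho\,d\tau$. By the Jankov–von Neumann selection theorem, there is a measurable map $\rho\mapsto\nu(\rho)$ with

$$
\rho_{\nu(\rho)}=\rho,\qquad\nu(\rho)(Z)\le j,\qquad e_{\nu(\rho)}\ge1 .
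$$

Put $\bar\nu=\int\nu(\rho)\,d\tau$. By linearity, $e_{\bar\nu}\ge1$. Also $M_{\bar\nu}^\pm\le\int M_{\nu(\rho)}^\pm\,d\tau$, so $\rho_{\bar\nu}\le\bar\rho$. By (9), $\bar\rho(N_{\bar\nu})\ge1$.

For $\eta>0$, approximating the indicator of $N_{\bar\nu}$ in $L^1(\mu+\bar\rho)$ gives a continuous $g:H\to[0,1]$ with $\int g\,d\mu\le\eta$ and $\int g\,d\bar\rho\ge1-\eta$. Apply Fan's theorem to the compact set of measures $\tau$ and the convex set of continuous $g:H\to[0,1]$ with $\int g\,d\mu\le\eta$. We obtain one such $g$ with $\int g\,d\rho\ge1-2\eta$ for all $\rho\in\mathcal K$. Since $\eta$ is arbitrary, $\operatorname{cap}(\mathcal K)=0$.

It follows that each $\mathcal M_j$ has a $0$-witness $g^{(j)}$. The set $N=\bigcup_j\{g^{(j)}>0\}$ is $\mu$-null, and $\rho_\nu(N)\ge1$ whenever $e_\nu\ge1$. By homogeneity, $\rho_\nu(N)\ge e_\nu$ whenever $e_\nu>0$. The remaining case is trivial. ∎

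**Lemma 11.** *Assume CH. If the empty pair is admissible, then some measurable $r:H\to[0,1]$ satisfies $\int r\,dM_z\le\beta(z)$ for all $z$.*

**Proof.** List the Borel probability measures on $H$ as $(\mu_\alpha)_{\alpha<\omega_1}$. Using Lemma 10, build an increasing chain of admissible pairs $(D_\alpha,f_\alpha)$ with $\mu_\alpha(D_{\alpha+1})=1$. At limit ordinals take unions. These unions are countable, so they are Borel, and (8) is preserved by dominated convergence.

The list contains all Dirac measures, so $r=\bigcup_\alpha f_\alpha$ is defined everywhere. For each $\alpha$ it agrees with a Borel function on a Borel set of full $\mu_\alpha$-measure, so it is measurable. Given $z$, some $D_\alpha$ carries $|M_z|$. Applying (8) to the Dirac measure at $z$ gives the required inequality. ∎

**Proof of Theorem 1.** Fix a prior. Each action sequence determines the signals as Borel functions of $\xi$, and hence induces a law on histories. A measurable policy agrees with a Borel policy almost everywhere for these finitely many laws. The two have the same Bayesian regret, so $\mathfrak{BR}_n^*\le\mathfrak R_n^{\rm meas}$.

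For the converse we use the sequence form (von Stengel, 1996). Let $H$ consist of the sequences $h=(a_1,\sigma_1,\dots,\sigma_{t-1},a_t)$ with $1\le t\le n$. Given a policy, let $r(h)$ be the product of the probabilities that it assigns to $a_1,\dots,a_t$ along $h$. Then

$$
\sum_ar(a)=1,\qquad\sum_ar(h,\sigma,a)=r(h) \tag{10}
$$

for all $\sigma$ and all $h$ with fewer than $n$ actions. Conversely, every measurable $r:H\to[0,1]$ satisfying (10) arises from a measurable policy. This policy starts with $a$ with probability $r(a)$ and later uses the probabilities $r(h,\sigma,a)/r(h)$, playing uniformly when $r(h)=0$.

Writing $h_\xi(a_{1:t})$ for the sequence obtained by playing $a_1,\dots,a_t$ against $\xi$, the desired regret bound is

$$
\sum_{t=1}^n\sum_{a_{1:t}}r\big(h_\xi(a_{1:t})\big)\Big(\mathcal L(a_t,\xi(a_{1:t-1}))-\mathcal L(b,\xi(a_{1:t-1}))\Big)\le\mathfrak{BR}_n^*\quad\text{for all }\xi,b. \tag{11}
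$$

Regard each equation in (10) as two inequalities. Together with (11), these form a system of the kind considered above, indexed by a standard Borel space $Z$.

Let $\nu$ be a finite measure on $Z$ and $\eta>0$. If the part of $\nu$ on (11) is nonzero, normalise it to a prior and choose a Borel policy with Bayesian regret at most $\mathfrak{BR}_n^*+\eta$. Otherwise choose any Borel policy. The associated $r$ satisfies (10) exactly, so

$$
-M_\nu^-(H)\le\int r\,dM_\nu\le\beta_\nu+\eta\,\nu(Z).
$$

Hence the empty pair is admissible, and Lemma 11 supplies a measurable solution of (10) and (11). The argument is unchanged if $\xi$ ranges only over oblivious adversaries. ∎

## Appendix B. Proof of Theorem 5

Fix a Borel policy $\pi$. For $\mathbf a\in[3]^n$, let $T_{\mathbf a}:(2^{\mathbb N})^n\to[0,1]$ be the product of the probabilities that $\pi$ assigns to the actions in $\mathbf a$, as a function of the signals. These finitely many Borel functions have continuous restrictions to a common comeagre set $C$.

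Given colourings $c=(c_1,\dots,c_n)\in([3]^{\mathbb N})^n$ and $j\in\mathbb N\cup\{\infty\}$, let $\xi^j$ be the oblivious adversary whose outcome in round $t$ has components

$$
S_{ta}^j=\{i<j:c_t(i)=a\}\cup\{i\ge j:c_t(i)\ne a\}.
$$

These outcomes have $\Delta=1$ when $j$ is finite and $\Delta=-1$ when $j=\infty$.

For each $j$ and $\mathbf a$, the map $c\mapsto(S_{ta_t}^j)_{t\le n}$ is a product of surjections from $[3]$ to $\{0,1\}$. It is continuous and open, so the preimage of $C$ is comeagre. Choose $c$ in all of these countably many preimages.

As $j\to\infty$ we have $S_{ta}^j\to S_{ta}^\infty$. By continuity on $C$, the law of the actions under $\xi^j$ converges to their law under $\xi^\infty$. For each action, the losses at $\Delta=1$ and $\Delta=-1$ sum to one. Action $2$ has zero loss under $\xi^j$ for finite $j$, and action $1$ has zero loss under $\xi^\infty$. Hence

$$
\mathfrak R_n(\pi,\xi^j,2)+\mathfrak R_n(\pi,\xi^\infty,1)\to n,
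$$

which proves the theorem. ∎

## Appendix C. Proof of Theorem 6

We approximate the game by a two-armed bandit, in the spirit of the reduction for finite games by Antos et al. (2011). The separation argument that makes the reduction Borel is familiar from Borel constraint satisfaction (Thornton, 2022).

If $\Delta$ never changes sign, a constant policy has no regret. Otherwise there are outcomes $x_\pm$ and $\eta\in(0,1]$ with $\Delta(x_+)\ge\eta$ and $\Delta(x_-)\le-\eta$. Fix $\delta>0$ and put $q(x)=\lfloor\Delta(x)/\delta\rfloor$.

Form a directed multigraph on $V=\{1,2\}\times\Sigma$, writing $v_a(x)=(a,\Phi(a,x))$. Each outcome $x$ contributes two arcs:

- a *forward* arc from $v_2(x)$ to $v_1(x)$, of weight $q(x)-1$;
- a *backward* arc from $v_1(x)$ to $v_2(x)$, of weight $-q(x)-1$.

*Step 1: The weights of walks are bounded above.* Suppose not. Since arc weights are bounded, there are walks of nonnegative weight and length $2\ell$ with $\ell$ arbitrarily large. Such a walk alternates between forward and backward arcs. Let $\mu^+$ and $\mu^-$ be the empirical distributions of the outcomes labelling the two kinds, and extend $\Delta$ linearly to distributions.

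Nonnegative weight and $\delta q\le\Delta<\delta(q+1)$ imply that $\Delta(\mu^+)-\Delta(\mu^-)\ge\delta$. Every interior vertex of the walk joins one arc of each kind. Thus, for either action, the signal laws under $\mu^+$ and $\mu^-$ are within total variation distance $1/\ell$.

Choose $\mu^0$ on $\{x_+,x_-\}$ with $\Delta(\mu^0)=-\eta(\Delta(\mu^+)+\Delta(\mu^-))/2$, and let $\nu^\pm=(\eta\mu^\pm+\mu^0)/(1+\eta)$. Then

$$
\Delta(\nu^+)=-\Delta(\nu^-)\ge\eta\delta/4 .
$$

Draw outcomes independently from $\nu^+$, or independently from $\nu^-$. For any policy, the two laws of the actions are within total variation distance $n/\ell$. The regret against action $2$ in the first case plus the regret against action $1$ in the second is therefore at least $(\eta\delta n/4)(1-n/\ell)$. All distributions here are finitely supported, so measurability is not needed. Letting $\ell\to\infty$ gives $\mathfrak R_n^{\rm all}\ge\eta\delta n/8$ for every $n$, contrary to the hypothesis.

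*Step 2: A Borel potential.* Let the integer $K\ge0$ bound the weights of all walks. On $V\times\mathbb Z$, allow a step from $(v,j)$ to $(v',j+w)$ whenever there is an arc of weight $w$ from $v$ to $v'$. Let $F$ be the set of points from which $V\times\{j:j>K\}$ can be reached in zero or more steps. Then $F$ is analytic and disjoint from $E_0=V\times\{0\}$.

If a Borel set $E_i$ is disjoint from $F$, then $E_i$ together with its successors is analytic and disjoint from $F$. Lusin's separation theorem places this set inside a Borel set $E_{i+1}$ disjoint from $F$. Thus $E=\bigcup_iE_i$ is Borel, closed under steps and disjoint from $F$.

The function $u(v)=\max\{j:(v,j)\in E\}$ is Borel with values in $\{0,\dots,K\}$. It satisfies $u(v')\ge u(v)+w$ along every arc. Applying this to both arcs of an outcome $x$ gives $|u(v_1(x))-u(v_2(x))-q(x)|\le1$, and hence

$$
|\delta u(v_1(x))-\delta u(v_2(x))-\Delta(x)|\le2\delta .
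$$

*Step 3: The policy.* Consider the finite game with outcomes $(j_1,j_2)\in\{0,\dots,K\}^2$, in which action $a$ reveals $j_a$ and loses $\delta j_a$. Run the policy of Lemma 2 for this game on the signals $u(A_t,\Phi(A_t,X_t))$. This is a Borel policy for the original game. With two actions the regret depends only on loss differences, so

$$
\mathfrak R_n^{\rm Borel}\le2\delta K\sqrt{2n}+2\delta n .
$$

Since $K$ does not depend on $n$ and $\delta$ is arbitrary, $\mathfrak R_n^{\rm Borel}=o(n)$. ∎

## Appendix D. Failure of finitely supported priors for measurable policies

The following example uses the mechanism of the Banach–Tarski paradox. Sternfeld (1986) found a related gap between atomic and general measures for linear superpositions.

Let $g_1,g_2,g_3$ freely generate a free subgroup of $SO(3)$. The *rotation game* has outcomes $(y,s)\in SO(3)\times\{-1,1\}$, losses (1) with $\Delta(y,s)=s$, and signals

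$$
\Phi(a,(y,1))=y,\qquad\Phi(a,(y,-1))=g_ay .
$$

**Proposition 12.** *In the rotation game, $\mathfrak R_n^{\rm all}\le\sqrt{12n}$ and $\mathfrak{BR}_n^*\ge n/2$.*

**Proof.** For the lower bound, draw one uniform sign $s$ for all rounds and independent Haar-distributed $y_1,\dots,y_n$. Let $b$ be the action with zero loss. Along any action sequence the signals are independent and Haar-distributed, whatever the value of $s$. The actions of a Borel policy are thus independent of $s$, and its Bayesian regret is $n/2$.

For the upper bound, form a graph on the outcomes in which the edge $(a,\sigma)$ joins the two outcomes where action $a$ gives signal $\sigma$. Every vertex has degree three. A cycle would give a nonempty reduced word in $g_1,g_2,g_3$ equal to the identity, so the graph is a forest.

Choose an end in each component and orient all edges towards it. Each vertex then has one outgoing and two incoming edges. Label an edge $1$ if it points to its endpoint with $s=1$, and $0$ otherwise. An outcome with $s=1$ meets two edges labelled $1$, and an outcome with $s=-1$ meets one. Replacing each signal by the label of its edge gives the bit game, so Corollary 3 applies. ∎

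A finitely supported prior reaches only finitely many histories, on which the policy just constructed agrees with a Borel policy. Every such prior therefore admits Bayesian regret at most $\sqrt{12n}$. By the first part of Theorem 1, every measurable policy nevertheless has worst-case regret at least $n/2$.
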